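# Exact Uniform Rates for Two Response-Adaptive Learn-Then-Differentiate Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhang and Hong (2026) bound the uniform error of derivatives taken from fitted smooth neural networks and from multiple kernel learning (MKL). Both bounds fall short of the minimax exponent. We show that neither gap can be closed in the worst case over a smoothness ball. For networks, their exponent is exact. It is attained by constrained least-squares arctan networks with one input, any fixed depth of at least two and unrestricted weights, at the prescribed order of width, provided that the noise level or the width constant is small enough. The proof bounds the output weights by analytic continuation around commutator loops. For MKL with periodic Sobolev kernels on disjoint coordinate blocks, uniform design and the prescribed regularization, we find the exact exponent. When the blocks differ in size, it lies strictly between their exponent and the minimax one, which fixed equal kernel weights attain.

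## 1. Introduction

A sensitivity estimate is used at a particular parameter value. A hedge ratio is needed at the current asset price, and a search direction is needed at the current iterate. When a surrogate is trained before that value is known, its derivatives must be accurate throughout the parameter domain.

Lin, Zhang and Hong (2026), henceforth LZH, study this *learn-then-differentiate* (LTD) approach. They use interpolation inequalities to turn an $L_2$ rate for the fitted surface into rates for its derivatives. Consider a target with $\beta$ bounded derivatives in $d$ variables, and let $r$ be the derivative order. Their two new uniform guarantees are

$$
O_p\big(n^{-2\beta(\beta-r)/(2\beta+d)^2}\big)\quad\text{for smooth neural networks},\tag{1}
$$

$$
O_p\big(n^{-(\beta-r-d/2)/(2\beta+d_*)}\big)\quad\text{for MKL},\tag{2}
$$

where $d_*$ is the largest number of coordinates used by a candidate kernel. The minimax exponent of Stone (1982) is $(\beta-r)/(2\beta+d)$, with $d_*$ in place of $d$ for additive targets. It exceeds the exponent in each bound. Three groups of earlier results bear on these gaps.

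The first group concerns linear estimators. Kernel ridge regression with a fixed kernel can be analyzed directly in the uniform norm and reaches the minimax exponent in standard settings (Yang et al. 2017). Hou and Li (2026) study its derivative losses over Hölder classes. These analyses do not cover kernel weights learned from the responses.

The second group concerns constrained least squares. Schmidt-Hieber and Zamolodtchikov (2024) prove uniform optimality for univariate Lipschitz regression, including sufficiently wide Lipschitz-constrained ReLU networks. Peng (2026) extends their method. He shows that Lipschitz least squares is uniformly optimal exactly when $d\le2$, and that enlarging a ReLU network can improve its uniform rate. The univariate results suggest that the loss in (1) might come from the proof alone.

The third group identifies actual losses. Ding et al. (2026) give a uniform lower bound of order $n^{-1/(d+1)}$ for least-squares ReLU networks, against an interpolation bound of order $n^{-1/(d+2)}$. For smooth activations they give upper bounds. Conflicts between global and pointwise accuracy also appear in Cai et al. (2007) and Arbel et al. (2013). We know of no matching lower bound for either estimator of LZH.

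Two questions therefore remain. *Can the network exponent be improved?* And *what does learning the kernel weights cost?* Our contributions are as follows.

1. *A bound on output weights.* We construct univariate arctan networks with $O(N)$ first-layer neurons and later layers of fixed width. Any network of this shape that approximates one of them to a small constant accuracy has bounded output weights. The accuracy and the bound do not depend on $N$ (Theorem 1).

2. *Sharpness of the network guarantee.* For $d=1$ and the arctan activation, the rate (1) is attained at a single point by every least-squares minimizer and near-minimizer. This holds for every depth $L\ge2$ and all integers $0\le r<\beta$. The width parameter $N$ has the prescribed order $n^{1/(2\beta+1)}$, and we require $\sigma^2N^{2\beta+1}/n$ to be below a constant, where $\sigma^2$ is the noise variance (Theorem 2 and Corollary 1).

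3. *The exact MKL exponent.* Take periodic Sobolev kernels on disjoint blocks of $d_1,\dots,d_M$ coordinates, uniform design, the prescribed regularization and $1\le r<\beta-d_*/2$. The exact exponent is $\rho_*(\beta-r)/(2\beta+d_*)$, where
$$
\rho_*=\min_{m}\ \max\Big\{\frac{2\beta-d_*}{2\beta-d_m},\ \frac{4\beta}{4\beta+d_m}\Big\}.\tag{3}
$$
Here $\rho_*<1$ whenever the block sizes differ. Fixed equal weights attain the minimax exponent (Theorem 3).

Exactness refers to the worst case over a fixed smoothness ball. As in minimax theory, the unfavorable target changes with $n$.

Section 2 specifies the estimators and collects two tools. Section 3 treats neural networks, Section 4 treats MKL, and Section 5 concludes.

## 2. Foundations

Let $\Theta=[0,1]^d$. We observe
$$F_i=J(\theta_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\theta_i$ are independent and uniform on $\Theta$ and $\sigma>0$ is fixed. The $\varepsilon_i$ are independent of the design and are i.i.d. from a fixed bounded law with mean zero and variance one.

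Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and put $\mathcal L_n(g)=\|F-g\|_n^2$. The norm $\|g\|_{C^\beta}$ is the largest supremum norm of a partial derivative of order at most $\beta$. The collection of derivatives of order $r$ is $D^{(r)}g$. Both $r$ and $\beta$ are integers. "With high probability" means with probability tending to one.

### 2.1. Two Response-Adaptive Surrogates

**Smooth neural networks.** Let $d=1$, and fix $L\ge2$ and $q\ge1$. Let $\mathcal N(W)$ be the class of arctan networks with $L$ hidden layers, the first of width at most $W$ and the others of width at most $q$. Weights and biases are arbitrary real numbers. After padding with unused neurons, such a network has the form
$$
G=v_0+\sum_{k=1}^q v_k\arctan u_k,\tag{4}
$$
where the $u_k$ are the pre-activations of layer $L$. The estimator minimizes $\mathcal L_n$ over
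$$\mathcal G_N=\{g\in\mathcal N(4N+1):\|g\|_{C^\beta[0,1]}\le R\}.$$
LZH take $q=2$ and $N\asymp n^{1/(2\beta+1)}$, and allow any smooth nonpolynomial activation.

**Multiple kernel learning.** Split the coordinates into $M\ge2$ disjoint blocks of sizes $d_m$, with $d_*=\max_m d_m<2\beta$. Let $\phi_{m,j}$, $j\in\mathbb Z^{d_m}\setminus\{0\}$, be the complex Fourier basis in the coordinates of block $m$. Let $\mathcal H_m$ consist of the real functions $f=\sum_jf_j\phi_{m,j}$ with
$$\|f\|_m^2=\sum_j|j|^{2\beta}|f_j|^2<\infty.$$
The estimator $\widehat J_n=\sum_m\widehat f_m$ minimizes
$$
\mathcal L_n\Big(\sum_mf_m\Big)+\lambda\Big(\sum_m\|f_m\|_m\Big)^2,\qquad \lambda=h^{2\beta},\quad h\asymp n^{-1/(2\beta+d_*)}.\tag{5}
$$
This is the estimator of LZH with their order of regularization; see also Lin and Zhang (2006) and Suzuki (2011). It is equivalent to learning a convex combination of the $M$ kernels. Fixing every kernel weight at $1/M$ replaces the penalty by $\lambda M\sum_m\|f_m\|_m^2$.

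### 2.2. Interpolation and Sampling Inequalities

For $\|f\|_{C^\beta}\le B$ and $0\le r<\beta$, the Gagliardo–Nirenberg inequalities (Nirenberg 1959; LZH, Lemma 1) give
$$
\|D^{(r)}f\|_\infty\le C\|f\|_\infty^{(\beta-r)/\beta},\qquad
\|D^{(r)}f\|_\infty\le C\|f\|_2^{2(\beta-r)/(2\beta+d)},\tag{6}
$$
where $C$ depends only on $B,\beta,d$.

**Lemma 1.** *Let $k_n$ be continuous reproducing kernels on $\Theta$ whose Hilbert norms satisfy $\|f\|_2\le\|f\|_*$. Suppose $k_n(\theta,\theta)\le\kappa_n$, where $1\le\kappa_n=o(n/\log n)$. With suprema over the unit ball of $\|\cdot\|_*$, put*
$$\Delta=\sup_{f,g}|\langle f,g\rangle_n-\langle f,g\rangle_{L_2}|,\qquad S=\sup_f\langle\sigma\varepsilon,f\rangle_n.$$
*Then*
$$\Delta=O_p\big(\sqrt{\kappa_n\log n/n}\big),\qquad \frac{nS^2}{\sigma^2}=\int_\Theta k_n(\theta,\theta)\,d\theta+O_p(\sqrt{\kappa_n}).$$

*Proof.* Let $Y_i$ be i.i.d. Euclidean vectors with $|Y_i|^2\le\kappa$ and $\|\mathbb E\,Y_i\otimes Y_i\|\le1$. Rudelson and Vershynin (2007, Theorem 3.1) show that
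$$\mathbb E\Big\|\frac1n\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\le C\sqrt{\kappa\log n/n}$$
whenever the right side is below one. The constant is absolute, so the bound extends to separable Hilbert spaces by monotone convergence. Taking $Y_i=k_n(\theta_i,\cdot)$ proves the first claim.

Next, $nS^2/\sigma^2=n^{-1}\sum_{i,j}\varepsilon_i\varepsilon_jk_n(\theta_i,\theta_j)$, and its mean is the stated integral. Since $\|k_n(\theta,\cdot)\|_2^2\le k_n(\theta,\theta)$, its variance is at most $\kappa_n^2\mathbb E\varepsilon_1^4/n+2\kappa_n=O(\kappa_n)$. ∎

## 3. Statistical Efficiency of Smooth Neural Networks

Our target is a fine ripple of height $N^{-\beta}$ plus a much taller narrow bump. The bump has less $L_2$ mass than the ripple, so least squares must reproduce the ripple. We choose the ripple so that reproducing it forces all output weights to be $O(N^{-\beta})$. The activation is bounded, so the fitted network then cannot reach the top of the bump.

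The difficulty is that networks with very large weights can have small outputs through cancellation (Petersen et al. 2021). Fefferman (1994) used complex singularities to recover a network from its exact output. We need a conclusion from approximate outputs, with constants independent of the width.

### 3.1. Propagation Along Complex Paths

Fix positive integers $N_\nu\to\infty$, and let $X_\nu$ be uniform on $[0,N_\nu]$. A *path* is a polygonal curve $\gamma:[0,1]\to\mathbb C$ with $\gamma(0)=0$ and no horizontal edge. Its length is $|\gamma|$. Considering each edge separately gives
$$
\big|\{x\in\mathbb R:\operatorname{dist}(z,x+\gamma)<s\}\big|\le C_\gamma s\qquad(z\in\mathbb C,\ s>0).\tag{7}
$$

Let $f$ be meromorphic near $\mathbb R$. Call $x\in\mathbb R$ *$(\gamma,C)$-regular* for $f$ if $f\equiv0$, or if both of the following hold:

- The germ of $f$ at $x$ continues analytically along $x+\gamma$.
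- For every $t$, the continued germ at $x+\gamma(t)$ extends holomorphically to the disc of radius $1/C$ about that point, where it has no zero and satisfies $|f'/f|\le C$.

Along such a path, $|f|$ grows by a factor of at most $e^{C|\gamma|}$.

A sequence $f=(f_\nu)$ is *tame* if, for every path $\gamma$ and every $\delta>0$, there is a $C$ such that
$$\mathbb P\{X_\nu\text{ is }(\gamma,C)\text{-regular for }f_\nu\}\ge1-\delta\quad\text{for all }\nu.$$
Operations on sequences are termwise. Products and quotients of tame sequences are tame.

**Lemma 2.** *(i) A sequence of rational functions of degree $O(N_\nu)$ is tame. (ii) If $f'$ is tame, then $f$ is tame.*

*Proof.* (i) For $f_\nu\not\equiv0$, write $f_\nu'/f_\nu=\sum_{k=1}^m\pm(z-z_k)^{-1}$, with $m=O(N_\nu)$. We first show that
$$
\big|\{x\in\mathbb R:|f_\nu'(x)/f_\nu(x)|>y\}\big|\le Cm/y.\tag{8}
$$
For nonreal $z_k$, the function $|\operatorname{Im}(x-z_k)^{-1}|$ has integral $\pi$, and its Hilbert transform is $\operatorname{Re}(x-z_k)^{-1}$. Apply Markov's inequality to the imaginary part of the sum. Apply Kolmogorov's inequality $|\{|Hg|>y\}|\le C\|g\|_1/y$ for the Hilbert transform $H$ to the real part. This gives (8), and real $z_k$ follow by perturbation and Fatou's lemma.

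Put $\rho_k(x)=\operatorname{dist}(z_k,x+\gamma)$. By (7),
$$|\{\rho_k<\rho\}|\le C_\gamma\rho,\qquad \int_{\{\rho_k\ge\rho\}}\rho_k^{-2}\,dx\le 2C_\gamma/\rho.$$
Choose $\rho$ small and then $C$ large, independently of $\nu$. With probability at least $1-\delta$,
$$\min_k\rho_k(X_\nu)\ge\rho,\qquad\sum_k\rho_k(X_\nu)^{-2}\le C,\qquad|(f_\nu'/f_\nu)(X_\nu)|\le C.$$
Within distance $\rho/2$ of $X_\nu+\gamma$ there is then no zero or pole, and $|(f_\nu'/f_\nu)'|\le4C$. Integration from $X_\nu$ bounds $|f_\nu'/f_\nu|$ there by $C+4C(|\gamma|+\rho)$.

(ii) Every point is regular for a constant function, so suppose $f_\nu'\not\equiv0$. Given $\gamma$ and $\delta$, take $C\ge1$ from the tameness of $f'$, and put $\rho=1/(10C)$. Divide $[0,N_\nu]$ into at most $2N_\nu/\rho$ intervals of length at most $\rho$. Divide $\gamma$ into $k_0=\lceil|\gamma|/\rho\rceil$ arcs of length at most $\rho$, with initial points $\gamma(t_k)$.

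Consider an interval $I$ containing a point $x_0$ that is $(\gamma,C)$-regular for $f_\nu'$. Integration continues $f_\nu$ along $x_0+\gamma$. This gives holomorphic functions $g_k$ on the discs $D_k$ of radius $5\rho$ about $x_0+\gamma(t_k)$.

On $D_k$, the argument of $g_k'$ differs from its value at the center by at most $1/2$. Integration over segments shows that $g_k$ is injective. In particular it has at most one zero $w_k$.

For every $x\in I$, the $k$th arc of $x+\gamma$ lies within $2\rho$ of the center of $D_k$. Consecutive $g_k$ agree on the intersections of their discs, so they also continue $f_\nu$ along $x+\gamma$.

Fix $s\le\rho$, and discard those $x\in I$ for which $x+\gamma$ passes within $2s$ of some $w_k$. By (7), they have measure at most $2k_0C_\gamma s$. For any remaining $x$, a point $z$ within $s$ of the $k$th arc is the center of a disc of radius $s$ on which $g_k$ is injective and zero-free. Koebe's one-quarter theorem gives $|g_k'(z)/g_k(z)|\le4/s$. Thus $x$ is $(\gamma,4/s)$-regular for $f_\nu$.

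The total failure probability is at most $\delta+4k_0C_\gamma s/\rho$, which is at most $2\delta$ for small $s$. ∎

The next lemma controls cancellation. Its proof uses the classical device of dividing and differentiating, familiar from Rolle-type bounds on zeros (Khovanskii 1991).

**Lemma 3.** *Let $G_\nu,\widetilde G_\nu\in\mathcal N(5N_\nu)$. Then $G-\widetilde G$ is tame. If $u$ is the pre-activation at a fixed position in layers $2,\dots,L$ of either sequence, then $u$ and $1\pm iu$ are tame.*

*Proof.* Call a set $\mathcal K$ of sequences *closed* if it contains all sequences of complex constants and is closed under sums, products, differentiation and division by members with no identically zero term. The sequences in Lemma 2(i) form a closed set of tame sequences.

Suppose $\mathcal K$ is closed and consists of tame sequences, and let $y'\in\mathcal K$. The quotients of polynomials in $y$ with coefficients in $\mathcal K$ form a closed set $\mathcal K(y)$. To show that its members are tame, we prove by induction on $k$ that $f=\sum_{j=0}^ka_jy^j$ is tame for all $a_j\in\mathcal K$. The case $k=0$ is the hypothesis.

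Let $e_\nu=1$ if $a_{k,\nu}\not\equiv0$, and let $e_\nu=0$ otherwise. Then $(1-e)f$ has degree less than $k$ and is tame. The polynomial $ef/(a_k+1-e)$ has leading coefficient $e$, a sequence of constants. Its derivative therefore has degree less than $k$. By induction and Lemma 2(ii), this polynomial is tame, and hence so is $ef$. Each $f_\nu$ is the corresponding term of $ef$ or of $(1-e)f$, so $f$ is tame.

The second-layer pre-activations have rational derivatives of degree $O(N_\nu)$. Adjoin them one at a time. Once a pre-activation $u$ is in the set, so is $(\arctan u)'=u'/(1+u^2)$, and we may adjoin $\arctan u$. After at most $2qL$ steps, the set contains all the sequences in the statement. ∎

### 3.2. Commutator Loops and the Ripple

A *loop* is a path ending at $0$. Given finitely many loops, let $\Gamma_0$ be the free group on them, and put $\Gamma_{\ell+1}=[\Gamma_\ell,\Gamma_\ell]$. Each $\Gamma_\ell$ is normal in $\Gamma_0$. Words are traversed from left to right.

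Call $x\in\mathbb R$ *admissible* for a network if every pre-activation continues along $x+\gamma$ without taking the values $\pm i$, for every word $\gamma$. In the setting of Lemma 3, almost every $x\in[0,N_\nu]$ is admissible for both networks. Indeed, there are countably many words. For each word, (7) handles the first layer, and Lemma 3 with $\delta\downarrow0$ handles the others.

The following argument is adapted from Arnold's proof of Abel's theorem and from topological Galois theory (Alekseev 2004; Khovanskii 2014).

**Lemma 4.** *Let $x$ be admissible for the network (4), and let $\gamma\in\Gamma_{L-1}$. Continuation along $x+\gamma$ fixes each $u_k$ and changes each $\arctan u_k$ by an integer multiple of $\pi$.*

*Proof.* The first-layer pre-activations are affine, so $\Gamma_0$ fixes them. Suppose $\Gamma_{\ell-1}$ fixes a pre-activation $u$ of layer $\ell$. It then fixes $(1+iu)/(1-iu)=e^{2i\arctan u}$. The increment of $\arctan u$ is therefore a homomorphism from $\Gamma_{\ell-1}$ to $\pi\mathbb Z$, and it vanishes on $\Gamma_\ell$. Thus $\Gamma_\ell$ fixes the pre-activations of layer $\ell+1$. Induction completes the proof. ∎

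We now construct a network for which these increments are nonzero. Fix real numbers $\omega_1,\dots,\omega_q$ that are linearly independent over $\mathbb Q$.

**Proposition 1.** *There are networks $P_N\in\mathcal N(2N+1)$, a finite set of loops, words $\gamma^{(1)},\dots,\gamma^{(q)}\in\Gamma_{L-1}$ and a number $\tau\in(0,1)$ with the following properties.*

*(i) For every $\beta$, $\sup_N\|P_N\|_{C^\beta[0,N]}<\infty$.*

*(ii) Let $N$ be large, and let $x\in[0,N]$ be admissible for $P_N$ with $\operatorname{dist}(x,2\pi\mathbb Z)<\tau$. Then continuation along $x+\gamma^{(j)}$ adds $\pi\omega_j$ to $P_N$.*

*Proof.* For positive constants $a_1,\dots,a_{L-1}$ chosen below, define
$$
y_1(x)=\sum_{|k|\le N}(-1)^k\arctan(x-k\pi),\qquad y_{\ell+1,k}=\arctan(ka_\ell y_\ell)\quad(1\le k\le q).
$$
Here $y_{\ell+1}=y_{\ell+1,1}$. Set $P_N=\sum_{k=1}^q\omega_ky_{L,k}$.

*The periodic limit.* On $|\operatorname{Im}z|<1$, let
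$$\bar y_1(z)=\int_0^z\sum_{k\in\mathbb Z}\frac{(-1)^k}{1+(w-k\pi)^2}\,dw.$$
The integrand changes sign under a shift by $\pi$, so $\bar y_1$ has period $2\pi$. Also $\bar y_1'(0)\ge1-2/(1+\pi^2)>0$.

On the rectangle $|\operatorname{Re}z|\le2N$, $|\operatorname{Im}z|\le1/2$, pairing consecutive terms of the tail gives $\bar y_1'-y_1'=O(N^{-2})$. Since $y_1(0)=0$, we have $\bar y_1-y_1=O(N^{-1})$ there. Cauchy's estimates and the chain rule give (i), for any fixed $a_\ell$.

*Small loops.* Define $\bar y_{\ell+1}=\arctan(a_\ell\bar y_\ell)$. Each $\bar y_\ell$ has period $2\pi$ on $\mathbb R$ and vanishes at $0$ with positive derivative. Given $a_1,\dots,a_{\ell-1}$, choose a closed disc $U_\ell\subset\{|z|<1/2\}$ about $0$ such that, on a neighborhood of $U_\ell$:

- $|a_k\bar y_k|<1$ for all $k<\ell$;
- $\bar y_\ell$ is holomorphic and injective, with $|\bar y_\ell|<1$.

Take $a_\ell$ so large that the $2q$ points $\pm i/(ka_\ell)$ have preimages under $\bar y_\ell$ in the interior of $U_\ell$. Choose a loop $\alpha_{\ell,j}$ in $U_\ell$ that avoids these preimages, winds once around the preimage of $i/(ja_\ell)$, and has winding number zero around the others.

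For $u=ka_\ell(\bar y_\ell+\pi s)$ with $s\in\{0,1,2\}$, the residue theorem gives
$$
\int_{\alpha_{\ell,j}}\frac{u'}{1+u^2}\,dz=\pi\,\mathbf 1\{k=j,\ s=0\}.\tag{9}
$$
For $s\ge1$ there is no pole, because $\operatorname{Re}u>0$ on $U_\ell$.

Such integrals lie in $\pi\mathbb Z$ and are unchanged by small uniform holomorphic perturbations. Hence we can choose $\tau$ so that the following holds for all large $N$ and all $x$ as in (ii): each $y_\ell(x+\cdot)$ is holomorphic near $U_\ell$, and (9) holds with this function in place of $\bar y_\ell$.

*The words.* Let $\gamma_1$ be the triangle $0\to1+2i\to-1+3i\to0$. It winds once around $i$ and around no other point $k\pi\pm i$. After decreasing $\tau$, continuation along $x+\gamma_1$ adds $\pi$ to $y_1$. Our generators are $\gamma_1$ and the $\alpha_{\ell,j}$.

Suppose $\gamma=\gamma_\ell\in\Gamma_{\ell-1}$ adds $\pi$ to $y_\ell$. With $\alpha=\alpha_{\ell,j}$, define
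$$\gamma_{\ell+1,j}=[\alpha\gamma\alpha^{-1},\gamma]=\alpha\,\gamma\,\alpha^{-1}\,\gamma\,\alpha\,\gamma^{-1}\,\alpha^{-1}\,\gamma^{-1}\in\Gamma_\ell.$$
The loop $\alpha$ fixes the germ $y_\ell+\pi s$, while $\gamma$ increases $s$ by one. Let $A(s)$ and $B(s)$ be the increments of $y_{\ell+1,k}$ along $\alpha$ and $\gamma$ when we start from this germ. The increment along the whole word is
$$
A(0)+B(0)-A(1)+B(1)+A(2)-B(1)-A(1)-B(0).
$$
This equals $A(0)-2A(1)+A(2)$, which is $\pi\mathbf 1\{k=j\}$ by (9). Thus $\gamma_{\ell+1}=\gamma_{\ell+1,1}$ continues the induction, and the words $\gamma^{(j)}=\gamma_{L,j}$ satisfy (ii). ∎

### 3.3. A Width-Independent Bound on Output Weights

**Theorem 1.** *There are positive constants $\epsilon_0,V,N_0$, depending only on $L$ and $q$, with the following property. If $N\ge N_0$ and $G\in\mathcal N(5N)$ satisfies*
$$\frac1N\int_0^N(G-P_N)^2\,dx\le\epsilon_0^2,$$
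*then its output weights in (4) satisfy $\max_{1\le k\le q}|v_k|\le V$.*

*Proof.* Suppose not. Then there are $N_\nu\to\infty$ and $G_\nu\in\mathcal N(5N_\nu)$ whose output vectors $v^{(\nu)}\in\mathbb R^q$ satisfy $|v^{(\nu)}|\to\infty$, while $f_\nu=G_\nu-P_{N_\nu}$ satisfies $\mathbb Ef_\nu(X_\nu)^2\to0$.

For the last-layer pre-activations of $G_\nu$, put $Q_{\nu,k}=(1+iu_k)/(1-iu_k)$. By Lemma 3, the sequences $(f_\nu)$ and $(Q_{\nu,k})$ are tame. The event $\operatorname{dist}(X_\nu,2\pi\mathbb Z)<\tau$ has probability tending to $\tau/\pi>0$. We can therefore choose one constant $C$ and, for large $\nu$, points $x_\nu\in[0,N_\nu]$ such that:

- $x_\nu$ is admissible for both networks and lies within $\tau$ of $2\pi\mathbb Z$;
- $x_\nu$ is $(\gamma^{(j)},C)$-regular for $f_\nu$ and $Q_{\nu,k}$, for all $j$ and $k$;
- $f_\nu(x_\nu)\to0$.

By Lemma 4, continuation along $x_\nu+\gamma^{(j)}$ adds $\pi H^{(\nu)}_{jk}$ to $\arctan u_k$, where
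$$H^{(\nu)}_{jk}=\frac1{2\pi i}\int_{x_\nu+\gamma^{(j)}}\frac{Q_{\nu,k}'}{Q_{\nu,k}}\,dz\in\mathbb Z,\qquad |H^{(\nu)}_{jk}|\le\frac{C|\gamma^{(j)}|}{2\pi}.$$
Pass to a subsequence on which $H^{(\nu)}$ is a fixed integer matrix $H$.

By Proposition 1, the increment of $f_\nu$ along this loop is $\pi(Hv^{(\nu)}-\omega)_j$. By regularity, its absolute value is at most $(1+e^{C|\gamma^{(j)}|})|f_\nu(x_\nu)|$. Hence $Hv^{(\nu)}\to\omega$.

If $H$ were singular, a nonzero integer vector $z$ would satisfy $z^\top H=0$. Then $z^\top\omega=0$, contrary to the choice of $\omega$. Thus $v^{(\nu)}\to H^{-1}\omega$, which contradicts $|v^{(\nu)}|\to\infty$. ∎

### 3.4. Sharpness of the Interpolation Exponent

We first record a standard least-squares inequality.

**Lemma 5.** *Let $d=1$, $t=t_n\to0$ and $nt/\log n\to\infty$. There is a constant $C_1=C_1(\beta,R)$ such that, with high probability, all $J$ and all $g,g_0$ of $C^\beta$ norm at most $R$ satisfy*
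$$\|g-g_0\|_2^2\le C_1\Big\{t^{2\beta}+\frac{\sigma^2}{nt}+\|J-g_0\|_n^2+\big(\mathcal L_n(g)-\mathcal L_n(g_0)\big)^+\Big\}.$$

*Proof.* Put $\|f\|_*^2=\|f\|_2^2+t^{2\beta}\|f^{(\beta)}\|_2^2$. Sobolev's inequality on intervals of length $t$ gives $\|f\|_\infty^2\le C_\beta t^{-1}\|f\|_*^2$. By Lemma 1, with high probability $\Delta\le1/2$ and $S^2\le2C_\beta\sigma^2/(nt)$.

Write $f=g-g_0$, $b=J-g_0$ and $\eta=(\mathcal L_n(g)-\mathcal L_n(g_0))^+$. Expanding the loss gives
$$\|f\|_n^2\le2S\|f\|_*+2\|b\|_n\|f\|_n+\eta.$$
Hence $\|f\|_n^2\le4S\|f\|_*+4\|b\|_n^2+2\eta$. We also have $\frac12\|f\|_*^2\le\|f\|_n^2+4R^2t^{2\beta}$. Together these yield
$$\|f\|_*^2\le64S^2+16\|b\|_n^2+8\eta+16R^2t^{2\beta}.\qquad∎$$

**Theorem 2.** *Let $d=1$, and fix $L\ge2$, $q\ge1$, $0\le r<\beta$ and $0<R_0\le R$. There is a constant $c>0$, depending only on these quantities, with the following property. Suppose*
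$$N=N_n\to\infty,\qquad\sigma^2N^{2\beta+1}\le cn.\tag{10}$$
*Then there are $J_n\in C^\infty[0,1]$ with $\|J_n\|_{C^\beta}\le R_0$ such that, with high probability under $J=J_n$, every arctan network $g\in\mathcal G_N$ with*
$$\mathcal L_n(g)\le\inf_{\mathcal G_N}\mathcal L_n+cN^{-2\beta}\tag{11}$$
*satisfies*
$$\big|g^{(r)}(\tfrac12)-J_n^{(r)}(\tfrac12)\big|\ge cN^{-2\beta(\beta-r)/(2\beta+1)}.$$

*Proof.* By Proposition 1(i), there is a constant $a>0$ such that
$$g_0(\theta)=aN^{-\beta}P_N(N\theta)$$
has $C^\beta$ norm at most $R_0/2$. In particular, $g_0\in\mathcal G_N$.

Fix a smooth $\psi$ supported in $[-1/2,1/2]$ with $\|\psi\|_{C^\beta}\le R_0/2$ and $\psi^{(r)}(0)\ne0$. For a constant $\mu\in(0,1)$, set
$$s=(\mu N^{-2\beta})^{1/(2\beta+1)},\qquad J_n(\theta)=g_0(\theta)+s^\beta\psi\big((\theta-\tfrac12)/s\big).$$
Then $\|J_n\|_{C^\beta}\le R_0$. Since $ns\to\infty$, with high probability at most $2ns$ design points lie in the support of the bump. On this event, $\|J_n-g_0\|_n^2\le R_0^2\mu N^{-2\beta}$.

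Apply Lemma 5 with $t=\mu/N$. By (10), every $g$ satisfying (11) obeys
$$N^{2\beta}\|g-g_0\|_2^2\le C_1\big(\mu^{2\beta}+c/\mu+R_0^2\mu+c\big).$$
Choose $\mu$ and then $c$ so that the right side is at most $a^2\epsilon_0^2$.

The network $G(x)=a^{-1}N^\beta g(x/N)$ now satisfies the hypothesis of Theorem 1. Its oscillation is therefore at most $\pi qV$. Its root mean square on $[0,N]$ is at most $\epsilon_0+\sup|P_N|$. Hence $\|g\|_\infty\le CN^{-\beta}$.

The first inequality in (6) gives $\|g^{(r)}\|_\infty\le CN^{-(\beta-r)}$, and the same bound holds for $g_0$. Consequently,
$$\big|g^{(r)}(\tfrac12)-J_n^{(r)}(\tfrac12)\big|\ge|\psi^{(r)}(0)|\,s^{\beta-r}-CN^{-(\beta-r)}.$$
Since $Ns\to\infty$, the first term dominates. Decreasing $c$ completes the proof. ∎

For the matching upper bound we use Theorem 2 of Park (2026), as stated in the electronic companion of LZH. It applies to $q=2$ and $\|J\|_{C^\beta}\le R_0$. It supplies $g_0\in\mathcal N(4N+1)$ with $\|g_0-J\|_\infty\le C_PR_0N^{-\beta}$ and $\|g_0-J\|_{C^\beta}\le C_PR_0$.

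**Corollary 1.** *In Theorem 2, let $q=2$ and $R\ge(1+C_P)R_0$, and let $N\asymp n^{1/(2\beta+1)}$ satisfy (10). For any estimator in $\mathcal G_N$ satisfying (11), the worst-case order in probability of $\|\widehat J_n^{(r)}-J^{(r)}\|_\infty$ over $\|J\|_{C^\beta}\le R_0$ is exactly*
$$n^{-2\beta(\beta-r)/(2\beta+1)^2}.$$

*Proof.* Theorem 2 gives the lower bound. The upper bound follows the argument of LZH. Lemma 5, with Park's $g_0$ and $t=1/N$, gives $\|\widehat J_n-J\|_2=O_p(N^{-\beta})$ along every sequence of targets in the ball. Now apply the second inequality in (6). ∎

**Remark 1.** Condition (11) includes every global minimizer, and it can be met even when the infimum is not attained. The loss therefore does not come from imperfect optimization or from a poor choice among minimizers. It also persists when $R/R_0$ is arbitrarily large. For gradients with $\beta=2$, the exact rate is $n^{-4/25}$, whereas the minimax exponent is $1/5$.

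## 4. Statistical Efficiency of Multiple Kernel Learning

We now turn to the second question. Let $\mathcal J$ be the set of sums $J=\sum_mJ_m$, where $J_m$ is a mean-zero function on the torus of block $m$ with $\|J_m\|_{C^\beta}\le1$.

**Theorem 3.** *Let $1\le r<\beta-d_*/2$, let $\widehat J_n$ minimize (5), and define $\rho_*$ by (3).*

*(i) Along every sequence $J_n\in\mathcal J$,*
$$\|D^{(r)}\widehat J_n-D^{(r)}J_n\|_\infty=O_p\big(h^{\rho_*(\beta-r)}+h^{\beta-r}\sqrt{\log n}\big).$$

*(ii) Suppose the $d_m$ are not all equal, so that $\rho_*<1$. For every $\theta_0\in\Theta$, there are $J_n\in\mathcal J$, a coordinate derivative $\partial$ and a constant $c>0$ such that, with high probability,*
$$|\partial^r\widehat J_n(\theta_0)-\partial^rJ_n(\theta_0)|\ge c\,h^{\rho_*(\beta-r)}.$$

*(iii) If all kernel weights are instead fixed at $1/M$, the error in (i) is $O_p(h^{\beta-r}\sqrt{\log n})$.*

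*Proof.* We suppress the dependence of $J$ on $n$. The reduction to Fourier coefficients in Step 1 is in the spirit of the Bahadur representation of Shang and Cheng (2013).

**Step 1: the learned bandwidths.** On $\bigoplus_m\mathcal H_m$, put $\|f\|_*^2=\|f\|_2^2+\lambda\sum_m\|f_m\|_m^2$. Different blocks are orthogonal in $L_2$. Lemma 1 applies with
$$\kappa_n=\sum_{m,j}(1+\lambda|j|^{2\beta})^{-1}\asymp h^{-d_*}\asymp n\lambda.$$
Thus $S^2=O_p(\lambda)$ and $\Delta^2=O_p(\lambda\log n)$.

Write $e=\widehat J_n-J$, $T=\sum_m\|\widehat f_m\|_m$ and $T_0=\sum_m\|J_m\|_m=O(1)$. Comparison with $J$ in (5) gives $\|e\|_n^2+\lambda T^2\le2S\|e\|_*+\lambda T_0^2$. Hence
$$(1-\Delta)\|e\|_*^2\le\|e\|_n^2+2\lambda(T^2+T_0^2)\le4S\|e\|_*+4\lambda T_0^2.$$
It follows that $\|e\|_*^2=O_p(\lambda)$ and $T=O_p(1)$.

Identify functions with their Fourier coefficients, and define
$$\xi_{m,j}=\langle\sigma\varepsilon,\phi_{m,j}\rangle_n,\qquad\zeta_{m,j}=\langle e,\phi_{m,j}\rangle_{L_2}-\langle e,\phi_{m,j}\rangle_n,\qquad Y_m=J_m+\xi_m+\zeta_m.$$
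By duality,
$$Z^2:=\sum_{m,j}\frac{|\zeta_{m,j}|^2}{1+\lambda|j|^{2\beta}}\le\Delta^2\|e\|_*^2=O_p(\lambda^2\log n).\tag{12}$$

Let $K_t$ multiply the $j$th coefficient by $(1+(t|j|)^{2\beta})^{-1}$, with $K_\infty=0$. Put
$$\|Y\|_{-\beta}^2=\sum_j|j|^{-2\beta}|Y_j|^2,\qquad\Phi_t(Y)=\|(I-K_t)Y\|_{-\beta}.$$
The Hilbert norm $\Phi_t$ is nondecreasing in $t$.

The residual coefficient $\langle F-\widehat J_n,\phi_{m,j}\rangle_n$ equals $Y_{m,j}-\widehat f_{m,j}$. Define $t_m\in[h,\infty]$ by $t_m^{2\beta}=\lambda T/\|\widehat f_m\|_m$, with $t_m=\infty$ if $\widehat f_m=0$. The optimality conditions for (5) give
$$
\widehat f_m=K_{t_m}Y_m,\qquad\Phi_{t_m}(Y_m)\le\lambda T,\quad\text{with equality if }t_m<\infty.\tag{13}
$$
In particular,
$$\widehat f_m-J_m=-B_m+K_{t_m}(\xi_m+\zeta_m),\qquad B_m=(I-K_{t_m})J_m.\tag{14}$$

**Step 2: the stochastic term.** The function $(1+|\omega|^{2\beta})^{-1}$ and all its derivatives are integrable on $\mathbb R^{d_m}$. Its inverse Fourier transform $k$ therefore decays faster than every power. Moreover, $k$ has integral one and vanishing moments of orders $1,\dots,2\beta-1$. Since $K_tf(\theta)=\int k(u)f(\theta-tu)\,du$, Taylor's formula gives
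$$\|K_tf\|_\infty\le C\|f\|_\infty,\qquad\|(I-K_t)f\|_\infty\le Ct^\beta\|f\|_{C^\beta}.\tag{15}$$

We claim that
$$\sup_{t\ge h}\|D^{(r)}K_t(\xi_m+\zeta_m)\|_\infty=O_p\big(h^{\beta-r}\sqrt{\log n}\big).\tag{16}$$
With $\eta=(h/t)^{2\beta}$, we have $K_t=(\eta I+(1-\eta)K_t)K_h$. By (15), it suffices to consider $t=h$.

Since $2\beta>2r+d_m$, Cauchy–Schwarz bounds the $\zeta_m$ term by $CZh^{-r-d_m/2}$. This is $o_p(h^{\beta-r})$ by (12).

Each derivative of order $r$ of $K_h\xi_m$ has the form $\sigma n^{-1}\sum_i\varepsilon_i\chi(\theta-\theta_i)$. Summing Fourier coefficients gives
$$\|\chi\|_2\le Ch^{-r-d_m/2},\qquad\|\chi\|_\infty\le Ch^{-r-d_m},\qquad\|\nabla\chi\|_\infty\le Ch^{-r-1-d_m}.$$
Bernstein's inequality on a grid of polynomial size bounds its supremum by
$$O_p\big(h^{-r-d_m/2}\sqrt{\log n/n}+h^{-r-d_m}\log n/n\big).$$
Since $n^{-1}\asymp h^{2\beta+d_*}$, this proves (16).

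For fixed equal weights, the bounds of Step 1 hold with $T^2=M\sum_m\|\widehat f_m\|_m^2$ and the corresponding $T_0$. Equation (14) then holds with $t_m^{2\beta}=M\lambda$. Part (iii) follows from (6), (15) and (16).

**Step 3: the noise in the bandwidth equation.** Define
$$u_m=h^{(2\beta-d_*)/(2\beta-d_m)},\qquad v_m=h^{4\beta/(4\beta+d_m)}.$$
Then $\max_m\min(u_m,v_m)=h^{\rho_*}$.

Let $t\ge h$ be deterministic with $t=O(u_m)$. We have
$$\Phi_t(Y)^2=t^{2\beta}\sum_jw_j|Y_j|^2,\qquad w_j=\frac{(t|j|)^{2\beta}}{(1+(t|j|)^{2\beta})^2}\le1,\qquad\sum_jw_j\asymp t^{-d_m}.$$
Apply Lemma 1 to the kernel with eigenvalues $w_j$. It gives $\Phi_t(\xi_m)^2=(1+o_p(1))\,\sigma^2n^{-1}t^{2\beta}\sum_jw_j$. Thus, with high probability,
$$
c_2\lambda(t/u_m)^{\beta-d_m/2}\le\Phi_t(\xi_m)\le C_2\lambda(t/u_m)^{\beta-d_m/2},\tag{17}
$$
where $c_2,C_2>0$ do not depend on the sequence $t$. Since $w_j\le(1+\lambda|j|^{2\beta})^{-1}$, (12) gives
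$$\Phi_t(\zeta_m)\le t^\beta Z=o_p(\lambda).\tag{18}$$

Let $\Pi$ be the length of the projection of $\xi_m$ onto the span of $J_m$, in the inner product of $\Phi_t$. The $\xi_{m,j}$ are orthogonal random variables with second moment $\sigma^2/n$, so $\mathbb E\Pi^2\le\sigma^2t^{2\beta}/n$. This is smaller than $\Phi_t(\xi_m)^2$ by a factor of order $t^{d_m}$. Therefore
$$\Phi_t(J_m+\xi_m)^2\ge\Phi_t(\xi_m)^2-\Pi^2=(1-o_p(1))\Phi_t(\xi_m)^2.\tag{19}$$

**Step 4: the upper bound.** Fix $\delta>0$, and take $t=Au_m$ for a constant $A\ge1$. By (17)–(19) and $T=O_p(1)$, we can choose $A$ so that $\Phi_t(Y_m)>\lambda T$ with probability at least $1-\delta$ for large $n$. On this event, (13) gives $t_m<t$, and
$$\|B_m\|_{-\beta}=\Phi_{t_m}(J_m)\le\lambda T+\Phi_t(\xi_m)+\Phi_t(\zeta_m).$$
Thus $t_m=O_p(u_m)$ and $\|B_m\|_{-\beta}=O_p(\lambda)$.

By (15), $\|B_m\|_{C^\beta}\le C$ and $\|B_m\|_\infty=O_p(u_m^\beta)$. For a second bound, write $B_m=(I-K_{v_m})B_m+K_{v_m}B_m$. Then (15) and Cauchy–Schwarz give
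$$\|B_m\|_\infty\le Cv_m^\beta+Cv_m^{-\beta-d_m/2}\|B_m\|_{-\beta}=O_p(v_m^\beta),$$
because $v_m^{2\beta+d_m/2}=\lambda$. By (6),
$$\|D^{(r)}B_m\|_\infty=O_p\big(\min(u_m,v_m)^{\beta-r}\big).$$
Together with (14) and (16), this proves (i).

**Step 5: the lower bound.** Let $m$ attain the minimum in (3). On another block $m'$, fix a nonzero component $J_{m'}$ that does not depend on $n$. Put $c_3=\|J_{m'}\|_2/2$. With high probability,
$$T\ge\|\widehat f_{m'}\|_2\ge\|J_{m'}\|_2-\|e\|_2\ge c_3.$$

For a constant $\mu\in(0,1)$, put $s=\mu h^{\rho_*}=\mu\min(u_m,v_m)$ and $\Lambda=\mathbb Z^{d_m}\cap[1/s,2/s]^{d_m}$. In the coordinates of block $m$, define
$$J_m(\theta)=c_4s^{\beta+d_m}\sum_{j\in\Lambda}\cos\big(2\pi j\cdot(\theta-\theta_0)-r\pi/2\big).$$
Set the remaining components to zero. Since $|\Lambda|\asymp s^{-d_m}$, a small constant $c_4$, independent of $\mu$, ensures $\|J_m\|_{C^\beta}\le1$. Also,
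$$\Phi_s(J_m)\le\|J_m\|_{-\beta}\le Cs^{2\beta+d_m/2}\le C\mu^{2\beta+d_m/2}\lambda.$$

Because $\rho_*<1$, we have $s\ge h$ for large $n$. By (17) and (18), with high probability,
$$\Phi_s(Y_m)\le C\mu^{\beta-d_m/2}\lambda<c_3\lambda\le\lambda T,$$
provided that $\mu$ is small enough. Equation (13) now forces $t_m>s$. The multiplier of $I-K_{t_m}$ is therefore at least $1/2$ on $\pm\Lambda$.

Let $\partial$ differentiate the first coordinate of block $m$. Every cosine in $J_m$ has $r$th derivative $(2\pi j_1)^r>0$ at $\theta_0$. Hence
$$\partial^rB_m(\theta_0)\ge\tfrac12\partial^rJ_m(\theta_0)\ge cs^{\beta-r}.$$
The other blocks do not contribute to this derivative, and the stochastic term (16) is $o_p(s^{\beta-r})$. This proves (ii). ∎

**Remark 2.** Equation (13) is a discrepancy principle: MKL smooths each block until its residual reaches the common level $\lambda T$ in a weak norm. In a block of the largest dimension, noise reaches this level at the optimal bandwidth $h$. In a smaller block, noise reaches it only at $u_m\gg h$, and a feature much narrower than $v_m$ cannot reach it at all. The loss thus occurs in a lower-dimensional component, which would be easier to estimate on its own.

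**Remark 3.** Since $(1-\rho_*)(\beta-r)<d_*/4$, Theorem 3 always improves (2) in this setting. For example, take $\beta=3$, $r=1$ and blocks of sizes one and two. The exponent in (2) is $1/16$, the exact MKL exponent is $3/13$, and fixed equal weights attain $1/4$.

## 5. Conclusion

Neither of the two new uniform guarantees of LZH can be raised to the minimax exponent over the classes they consider. The network exponent is attained by univariate arctan networks under the width condition (10). For periodic Sobolev kernels on disjoint blocks, the MKL exponent improves to $\rho_*(\beta-r)/(2\beta+d_*)$ and no further. In both cases, a quantity learned from the whole sample suppresses a local feature of the target.

We have not settled the network problem for $d\ge2$, for the tanh activation, for widths that violate (10), or for a single target held fixed as $n$ grows.

## References

Alekseev VB (2004) *Abel's Theorem in Problems and Solutions*. Kluwer.

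Arbel J, Gayraud G, Rousseau J (2013) Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* 40:549–570.

Cai TT, Low MG, Zhao LH (2007) Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13:1–19.

Ding Y, Li R, Liu J, Xue L (2026) Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599.

Fefferman C (1994) Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10:507–555.

Hou Y, Li Y (2026) Kernel ridge regression over Hölder classes: Function and derivative losses. arXiv:2607.26065.

Khovanskii A (1991) *Fewnomials*. American Mathematical Society.

Khovanskii A (2014) *Topological Galois Theory*. Springer.

Lin N, Zhang Q, Hong LJ (2026) Learn-then-differentiate gradient estimation. arXiv preprint, September 2026.

Lin Y, Zhang HH (2006) Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* 34:2272–2297.

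Nirenberg L (1959) On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13:115–162.

Park (2026) Theorem 2, cited as stated in the electronic companion of Lin, Zhang and Hong (2026).

Peng J (2026) Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

Petersen P, Raslan M, Voigtlaender F (2021) Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21:375–444.

Rudelson M, Vershynin R (2007) Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* 54(4), Article 21.

Schmidt-Hieber J, Zamolodtchikov P (2024) Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30:1845–1877.

Shang Z, Cheng G (2013) Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* 41:2608–2638.

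Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10:1040–1053.

Suzuki T (2011) Unifying framework for fast learning rate of non-sparse multiple kernel learning. *Advances in Neural Information Processing Systems* 24.

Yang Y, Bhattacharya A, Pati D (2017) Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
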